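# The Storage Cost of Linear Recursions for Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover and Ordentlich compute their universal portfolio on $m$ stocks by a linear recursion that stores about $n^{m-1}$ numbers by day $n$. We determine how much storage any linear recursion needs, allowing arbitrary real, time-varying coefficients. With $w$ registers and $k$ states of side information, the least worst case regret against the best state-constant rebalanced portfolio is within absolute constant factors of

$$\frac d2\log\frac{n}{km}+n\min\{\varphi(w^{-1/d}),\log m\},\qquad \varphi(\delta)=\log\frac1{1-\delta}-\delta,\quad d=k(m-1),$$

provided that $k$ divides $n$ and $n/(km)$ exceeds an absolute constant. The formula is asymptotically exact when $m\to\infty$, $n/(km)\to\infty$ and $\log\log n=o(m)$. For fixed $m$ and logarithmic regret, the storage exponent $m-1$ can therefore be halved, and no linear recursion reduces it further.

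Without side information, we prove a similar lower bound on the length of any program that computes the wealth by adding and multiplying non-negative quantities. The bounds need no complexity assumption. They do not apply to general nonlinear algorithms.

**Keywords:** Universal investment, storage lower bounds, hidden Markov models, universal data compression.

## 1 Introduction

We study how much an investor must store in order to be universal. On day $i$, a market of $m$ stocks is described by a vector $\mathbf x_i$ of price relatives and by a state $y_i\in\{1,\dots,k\}$ announced before trading. Both sequences are arbitrary. The target is the wealth $S_n^*$ of the best assignment of a fixed portfolio to each state, chosen after the fact. An investor who earns $S_n$ has regret equal to the largest possible value of $\log(S_n^*/S_n)$.

Cover and Ordentlich [1] achieve regret at most $(d/2)\log(n+1)+k\log2$, where $d=k(m-1)$. They also show how to compute their portfolio. For two stocks and one state, its wealth is $\sum_lQ_n(l)$, where

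$$Q_i(l)=x_{i1}\frac{l-\frac12}{i}Q_{i-1}(l-1)+x_{i2}\frac{i-l-\frac12}{i}Q_{i-1}(l).\tag{1}$$

For $m$ stocks, about $n^{m-1}$ numbers are stored per state. The regret bound is known to be nearly optimal [2]. We ask whether the storage is.

The update (1) is linear in the stored numbers and in the day's price relatives. Many other methods have this form. Examples are a mixture over a grid or a fixed sample of portfolios [3], Singer's switching portfolios [4], and the schemes of [1, Section 4.2] driven by a finite state process on the stock indices, including hidden Markov processes [5]. Such a recursion can move money among its registers, change their meaning from day to day, and exploit cancellation between coefficients of opposite sign.

Our main result is that these freedoms gain almost nothing. A linear recursion with $w$ registers has regret at least $nw^{-2/d}/64$ whenever $k$ divides $n$. The formula in the abstract gives the whole tradeoff, under the conditions stated there, and it is attained by dividing the initial wealth among at most $w$ state-constant rebalanced portfolios and leaving them alone. For $k=1$ we also bound programs that may multiply registers together, as long as they neither subtract nor divide, and we find the exact number of registers needed for the exact minimax regret.

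Nonlinear methods escape these bounds. Kalai and Vempala [6] use adaptive sampling, Jézéquel, Ostrovskii and Gaillard [7] use convex optimization, and Jouanne, Santoni and Scullin [8] obtain regret $O(m\log n)$, for $n\ge m$, with storage polynomial in $m$. Our theorems show that some departure from linearity is necessary for such results.

The closest earlier lower bounds concern machines that remember one of finitely many states. Rajwan and Feder [9] and Meron and Feder [10] study them for binary sequences, and Tavory and Feder [11] for portfolios. Here each register holds an arbitrary real number, so counting states is of no use. We use matrix rank instead, as Nisan [12] did for the exact computation of a given polynomial. The new difficulty is that the wealth polynomial is not given, and may fall short of its target by an exponential factor. Our Lemma 1 is a worst case, signed analogue of the fact, used by Sharan et al. [13], that a hidden Markov model with $w$ states carries at most $\log w$ nats from past to future. The argument for programs uses parse trees in the manner of Jerrum and Snir [14].

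The upper bound requires covers of the simplex in relative entropy, which have been studied by Tang [15] and by Compton et al. [16]. We need the sharp constant, so we prove the required estimate in full. It uses a mixture representation of the normalized maximum likelihood. Barron, Roos and Watanabe [17] proved that signed representations exist and found positive ones numerically for $m=2$.

Section 2 fixes notation and Section 3 defines the two models of computation. Section 4 states and proves the main theorems. Section 5 gives examples, and Section 6 treats exact computation.

## 2 Preliminaries

Logarithms are natural and $m\ge2$. The letter $K$ and the notation $O(\cdot)$ refer to absolute constants. **We assume throughout that $k$ divides $n$.**

### 2.1 Wealth and regret

Let $\mathcal B$ be the simplex of portfolios. A sequential portfolio chooses $\mathbf b_i\in\mathcal B$ from $\mathbf x^{i-1}$, $y^i$ and the horizon $n$. Its wealth and the target wealth are

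$$S_n=\prod_{i=1}^n\mathbf b_i^\top\mathbf x_i,\qquad S_n^*=\max_{\mathbf b(\cdot)\in\mathcal B^k}\prod_{i=1}^n\mathbf b(y_i)^\top\mathbf x_i .$$

Its regret $R$ is the supremum of $\log(S_n^*/S_n)$ over all $\mathbf x^n\in(\mathbb R_+^m)^n$ and $y^n$ with $S_n^*>0$.

### 2.2 Horse races

In a horse race each $\mathbf x_i$ is a unit vector $\mathbf e_{j_i}$. For a string $v$ of stock indices, let $P^*(v)$ be the target wealth on the corresponding race, the side information being understood. Write $\mathbf b(v)=\prod_ib_{v_i}$. If $k=1$ and $v$ has length $\tau$ and empirical distribution $\theta$, then

$$\mathbf b(v)=P^*(v)\,e^{-\tau D(\theta\|\mathbf b)},\qquad D(\theta\|\mathbf b)=\sum_j\theta_j\log\frac{\theta_j}{b_j}.\tag{2}$$

Still with $k=1$, define

$$C_\tau=\sum_{v\in\{1,\dots,m\}^\tau}P^*(v),\qquad C_0=1 .$$

This is non-decreasing in $\tau$, since $\sum_jP^*(vj)\ge P^*(v)$.

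The $\mu$-weighted universal portfolio has wealth $\hat S_n=\int\prod_i\mathbf b^\top\mathbf x_i\,d\mu(\mathbf b)$. By [1, Lemma 2], on every market

$$\frac{S_n^*}{\hat S_n}\le\max_{j^n}\frac{P^*(j^n)}{\int\mathbf b(j^n)\,d\mu(\mathbf b)}.\tag{3}$$

### 2.3 The penalty function

For $0<\delta\le1$ let

$$\varphi(\delta)=-\log(1-\delta)-\delta,\qquad\psi(\delta)=\min\{\varphi(\delta),\log m\},$$

with $\varphi(1)=\infty$. The power series of $\varphi$ gives

$$\frac{\delta^2}2\le\varphi(\delta)\le\frac{\delta^2}{2(1-\delta)},\qquad\frac{\delta^2}2\le\psi(\delta)\le4\delta^2\log m.\tag{4}$$

Since $\delta\varphi'(\delta)/\varphi(\delta)\le2/(1-\delta)$,

$$\frac{\varphi(\delta_1)}{\varphi(\delta_0)}\le\Big(\frac{\delta_1}{\delta_0}\Big)^{2/(1-\delta_1)}\qquad(0<\delta_0\le\delta_1<1).\tag{5}$$

For large $m$ put $\delta_*=1-(\log m)^4/m$. Then

$$(1-o(1))\log m\le\varphi(\delta_*)\le\log m.\tag{6}$$

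## 3 Linear recursions and subtraction-free programs

**Definition 1 (Linear recursion)** *A sequential portfolio has a linear recursion with $w$ registers if, on every market,*

$$Q_i=\sum_{j=1}^mx_{ij}A_{ij}Q_{i-1},\qquad S_n=\mathbf c^\top Q_n .\tag{7}$$

*Here $Q_0,\mathbf c\in\mathbb R^w$ and the real $w\times w$ matrices $A_{ij}$ may depend on the horizon and the side information, but not on the price relatives.*

Setting future price relatives to one shows that the current wealth, and the amount to be placed in each stock, are linear functions of the current registers. Let $R(n,m,k,w)$ be the infimum of the regret over all such portfolios.

The algorithm of [1] keeps one bank of registers for each state and multiplies the $k$ resulting wealths. Banks of $u$ registers each form a linear recursion with $w=u^k$, by taking tensor products.

The simplest example is a *grid portfolio*. Take a finite set $\mathcal G\subset\mathcal B$, and in each state use the universal portfolio with $\mu$ uniform on $\mathcal G$. This needs $k$ banks of $|\mathcal G|$ registers. Call $\max_\theta\min_{\mathbf b\in\mathcal G}D(\theta\|\mathbf b)$ the *radius* of $\mathcal G$. Applying (2) and (3) in each state gives

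$$R\le k\log|\mathcal G|+n\cdot\operatorname{radius}(\mathcal G).\tag{8}$$

Our second model, for $k=1$, permits products of registers and any order of computation.

**Definition 2 (Subtraction-free program)** *A subtraction-free program of length $s$ for a sequential portfolio is a list $f_1,\dots,f_s$ with $f_s=S_n$ on every market. Each term is a price relative $x_{ij}$, a positive constant, or the sum or product of two earlier terms.*

For fixed $m$, the recursion of [1] is such a program of length of order $n^m$.

## 4 Main theorems: Storage against regret

The first theorem is a lower bound for all parameter values. The second shows that it is essentially attained.

**Theorem 1** *Let $\kappa_m=(4\sqrt m)^{-1/(m-1)}$. Every portfolio having a linear recursion with $w$ registers has regret*

$$R\ge n\,\varphi(\kappa_mw^{-1/d})\ge\frac{n}{64}\,w^{-2/d}.$$

**Theorem 2** *Let*

$$F=\frac d2\log\frac n{km}+n\,\psi(w^{-1/d}).$$

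*If $n\ge Kkm$, then $F/K\le R(n,m,k,w)\le KF$. Moreover, $R(n,m,k,w)/F\to1$ along every sequence of parameters with $m\to\infty$, $n/(km)\to\infty$ and $\log\log n=o(m)$. Grid portfolios attain the upper bounds.*

**Theorem 3** *Let $k=1$ and $n\ge Km$. Every portfolio having a subtraction-free program of length $s$ has regret*

$$R\ge\frac{n}{K\sigma\log(e\sigma)},\qquad\sigma=s^{2/(m-1)}.$$

We begin with three lemmas. The first is the classical maximal determinant argument behind Auerbach's lemma.

**Lemma 1** *If a finite family $\mathcal P$ of probability vectors spans a space of dimension at most $w$, then $\sum_v\max_{p\in\mathcal P}p(v)\le w$.*

**Proof of Lemma 1:** Among bases of the span drawn from $\mathcal P$, choose $p_1,\dots,p_r$ with the largest absolute determinant. By Cramer's rule, every $p\in\mathcal P$ is a combination of these with coefficients in $[-1,1]$. Hence $p\le p_1+\dots+p_r$, and the right side has total mass $r\le w$. □

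**Lemma 2** *Let $N=n/k$ and $u=w^{1/k}$. The regret of a linear recursion with $w$ registers satisfies*

$$R\ge\frac n\tau\log\frac{C_\tau}u\qquad\text{for every integer }\tau\ge1,\tag{9}$$

$$R\ge k\Big\lfloor\frac N\tau\Big\rfloor\log\frac{C_\tau}u+k\log u\qquad\text{for every integer }1\le\tau\le N.\tag{10}$$

**Proof of Lemma 2:** Assume $R<\infty$, and let the side information cycle through $1,\dots,k$. Let $q(j^n)$ be the wealth on the horse race $j^n$. By (7), $\sum q(j^n)$ is the wealth when all price relatives equal one, so $q$ is a probability distribution. It satisfies $q\ge e^{-R}P^*>0$. Also by (7), wherever the strings are cut, the matrix of values of $q$ indexed by prefix and suffix has rank at most $w$.

Consider any distribution $q'$ with this rank property on strings of length $Lk\tau$, and suppose $q'\ge e^{-R'}P^*$. We claim that

$$R'\ge Lk\log C_\tau-(L-1)\log w.\tag{11}$$

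Divide the days into $L$ blocks of length $k\tau$. Let $g_\beta(v)$ be the maximum, over all prefixes, of the conditional probability that block $\beta$ equals $v$. These conditional distributions span a space of dimension at most $w$. Lemma 1 therefore gives $\sum_vg_\beta(v)\le w$, and for $\beta=1$ the sum is one.

Group the possible blocks into classes $T$ according to their $k$ empirical distributions, one for each state. Write $g_\beta(T)$ and $P^*(T)$ for sums over a class, so that $\sum_TP^*(T)=C_\tau^k$. Given $T$, choose $v_\beta\in T$ to minimize $g_\beta$. All the chosen blocks have the same best state-constant portfolio. Thus

$$\Big(\frac{P^*(T)}{|T|}\Big)^L=P^*(v_1\cdots v_L)\le e^{R'}q'(v_1\cdots v_L)\le e^{R'}\prod_{\beta=1}^L\frac{g_\beta(T)}{|T|}.$$

Cancel $|T|$, take $L$th roots, and sum over $T$. By Hölder's inequality,

$$C_\tau^k\le e^{R'/L}\sum_T\prod_\beta g_\beta(T)^{1/L}\le e^{R'/L}w^{(L-1)/L},$$

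which is (11).

For (10), take $L=\lfloor N/\tau\rfloor$ and let $q'$ be the marginal of $q$ on the first $Lk\tau$ days. This amounts to setting the remaining price relatives to one, so $R'=R$ is allowed.

For (9), let $q'$ be the law of $\tau$ independent copies of $q$ placed end to end. The rank property is preserved. The value of $P^*$ on a concatenation is at most the product of its values on the parts, so $R'=\tau R$ is allowed. Now apply (11) with $L=N$. □

The next lemma estimates $C_\tau$ through its generating function, as in [18, 19].

**Lemma 3** *Let $0<\delta<1$.*

*(a) For every $\tau\ge1$, $\;C_\tau\le e\sqrt\tau\,\delta^{-(m-2)}e^{\tau\varphi(\delta)}$.*

*(b) For some integer $0\le\tau\le2m/\delta^2$, $\;C_\tau>\delta^{-(m-1)}e^{\tau\varphi(\delta)}/(4\sqrt m)$.*

*(c) For $\tau\ge4m$, $\;\log C_\tau=\frac{m-1}2\log(\tau/m)+O(m)$.*

**Proof of Lemma 3:** Put $\epsilon=\varphi(\delta)$ and $a_l=l^le^{-l}/l!$, with $a_0=1$. Stirling's bounds give $1/(e\sqrt l)\le a_l\le1/\sqrt{2\pi l}$ for $l\ge1$. Grouping strings by their counts gives

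$$a_\tau C_\tau=\sum_{l_1+\dots+l_m=\tau}a_{l_1}\cdots a_{l_m}.\tag{12}$$

The tree function identity $\sum_ll^l(ze^{-z})^l/l!=1/(1-z)$, valid for $0\le z<1$, gives at $z=1-\delta$

$$\sum_{l\ge0}a_le^{-l\epsilon}=1/\delta.\tag{13}$$

(a) We have $a_l\le\binom{2l}l4^{-l}$, since the right side is at least $1/(2\sqrt l)$ for $l\ge1$. The convolution of the sequence $\binom{2l}l4^{-l}$ with itself is identically one. Multiply (12) by $e^{-\tau\epsilon}$, sum first over $l_1,l_2$, and use (13) for the other indices. This gives $a_\tau C_\tau e^{-\tau\epsilon}\le\delta^{-(m-2)}$, and (a) follows.

(b) The distribution $\delta a_le^{-l\epsilon}$ has mean $(1-\delta)/\delta^2$, by differentiating (13). By (12), a sum of $m$ independent draws from it equals $\tau$ with probability $\delta^ma_\tau C_\tau e^{-\tau\epsilon}$. Markov's inequality gives

$$\sum_{\tau\le2m/\delta^2}a_\tau C_\tau e^{-\tau\epsilon}\ge\tfrac12\delta^{-m}.$$

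Over the same range, $\sum a_\tau\le1+2\sqrt{m/\pi}/\delta<2\sqrt m/\delta$. This proves (b).

(c) For the upper bound use (a) and (4) with $\delta^2=m/\tau$. For the lower bound use (b) with $\delta^2=2m/\tau$ and the monotonicity of $C_\tau$. □

**Proof of Theorem 1:** Apply Lemma 3(b) with $\delta=\kappa_mw^{-1/d}$, for which $\delta^{-(m-1)}=4\sqrt m\,u$. We obtain an integer $\tau$ with

$$\log\frac{C_\tau}u>\tau\,\varphi(\kappa_mw^{-1/d}),\qquad\tau\le2m\kappa_m^{-2}w^{2/d}.\tag{14}$$

Since $C_0=1\le u$, we have $\tau\ge1$, and (9) gives the first inequality. The second follows from (4) and $\kappa_m\ge1/(4\sqrt2)$. □

The upper bound rests on the following lemma, whose proof is deferred until after Theorem 3.

**Lemma 4** *Let $u\ge1$ and $\delta=u^{-1/(m-1)}$. There is a set of at most $u$ portfolios with radius at most $K\psi(\delta)$. If $m\to\infty$ and $\log\log(3u)=o(m)$, the radius can be made at most $(1+o(1))\psi(\delta)$.*

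**Proof of Theorem 2:** Put $N=n/k$, $u=w^{1/k}$, $\delta=w^{-1/d}$ and $V=\frac{m-1}2\log(N/m)$. Then $F=k(V+N\psi(\delta))$. Note that $m=O(V)$, and that $m=o(V)$ in the asymptotic regime.

*Upper bound.* Apply Lemma 4 with $u'=\min\{u,e^V\}$ in place of $u$. The corresponding parameter is $\delta'=\max\{\delta,\sqrt{m/N}\}$, and (4) gives $\psi(\delta')\le\psi(\delta)+m/N$. By (8),

$$R\le kV+Kk\,(N\psi(\delta)+m).$$

In the asymptotic regime $\log\log(3u')=o(m)$, so $K$ can be replaced by $1+o(1)$.

*Lower bound.* Taking $\tau=N$ in (10) and using Lemma 3(c),

$$R\ge k\log C_N\ge k(V-O(m)).\tag{15}$$

Next we compare $\varphi(\kappa_m\delta)$ with $\psi(\delta)$. Let $m\to\infty$ and $\bar\delta=\min\{\delta,\delta_*\}$. Since $\log(1/\kappa_m)=O((\log m)/m)$, (5) and (6) give, uniformly in $\delta$,

$$\varphi(\kappa_m\delta)\ge\varphi(\kappa_m\bar\delta)\ge(1-o(1))\varphi(\bar\delta)\ge(1-o(1))\psi(\delta).\tag{16}$$

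For bounded $m$, (4) gives $\varphi(\kappa_m\delta)\ge\psi(\delta)/(256\log m)$. Hence Theorem 1 gives $R\ge n\psi(\delta)/K$ for all $m$. Together with (15), this proves $R\ge F/K$.

For the asymptotic claim, we may pass to a subsequence on which $N\psi(\delta)/V$ has a limit in $[0,\infty]$. If the limit is zero, (15) suffices. If it is infinite, Theorem 1 and (16) suffice.

Otherwise $\psi(\delta)\to0$, and $\delta^2$ has order $(m/N)\log(N/m)$. It follows that $\log u=(1+o(1))V$, and that the integer $\tau$ in (14) is $o(N)$. Then (10), (14) and (16) give

$$R\ge(1-o(1))\,kN\psi(\delta)+k\log u=(1-o(1))F.\qquad\square$$

Theorem 3 and Lemma 4 both use a weighting on $\mathcal B$ that treats all empirical distributions equally.

**Lemma 5** *For every integer $\tau\ge1$ there is a probability measure $\mu_\tau$ with a density on $\mathcal B$ such that*

$$\int e^{-\tau D(\theta\|\mathbf b)}\,d\mu_\tau(\mathbf b)=\frac1{C_\tau}\qquad\text{for all }\theta\in\mathcal B.$$

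**Proof of Lemma 5:** A totally skewed stable variable $X$ of index one, suitably scaled, has a density and satisfies $Ee^{-\alpha X}=\alpha^\alpha$ for all $\alpha\ge0$ [20, Proposition 1.2.12]. So $Y=e^{-X-1}$ has moments $EY^\alpha=(\alpha/e)^\alpha$.

Take independent copies $Y_1,\dots,Y_m$, and put $Z=\sum_jY_j$ and $\mathbf b=(Y_1,\dots,Y_m)/Z$. The multinomial theorem gives $EZ^\tau=(\tau/e)^\tau C_\tau$. Let $\mu_\tau$ be the law of $\mathbf b$ after reweighting by $Z^\tau/EZ^\tau$. With $\alpha_j=\tau\theta_j$,

$$\prod_j\frac{Y_j^{\alpha_j}}{EY^{\alpha_j}}=\frac{Z^\tau}{EZ^\tau}\,C_\tau e^{-\tau D(\theta\|\mathbf b)}.\tag{17}$$

Taking expectations proves the lemma. □

**Proof of Theorem 3:** *Step 1: the program as a random process.* Discard the terms not used in computing $f_s$. Since $S_n\le\prod_i\max_jx_{ij}$, scaling one day's price relatives toward zero or infinity shows that every monomial of $f_s$ contains exactly one variable from each day. There is no cancellation, so for each term $f$ there is a monomial whose product with every monomial of $f$ occurs in $f_s$. Hence there is a set of days $I(f)$ such that every monomial of $f$ consists of one variable from each day in $I(f)$.

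Divide each term by its value when all price relatives are one. This leaves $f_s$ unchanged and turns sums into convex combinations. The coefficients $q(j^n)$ of $f_s$ are then the output probabilities of the following random expansion, started at $f_s$. A sum is replaced by one of its arguments, chosen with the convex weights. A product is replaced by both arguments. A variable $x_{ij}$ assigns $j_i=j$, and a constant does nothing.

*Step 2: cutting the expansion into pieces.* For an absolute constant $A\ge4$ to be chosen, put

$$p=\lceil\log\sigma\rceil+2,\qquad\ell=\lceil A\sigma m\rceil,\qquad\tau=p\ell .$$

It suffices to prove $R\ge mn/(3\tau)$. If $\tau>n$, this follows from $R\ge\log C_n$, Lemma 3(c) and $n\ge Km$. So let $\tau\le n$, and call a term $f$ *large* if $|I(f)|\ge\tau$.

A *piece* starts at a large term and walks down the program as follows.

- At a sum, move to the randomly chosen argument.
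- At a product with no large argument, expand both arguments completely and stop.
- At any other product, move to the first large argument. Set the other argument aside if it is large, and expand it completely if it is not. If the piece has now assigned at least $\tau$ days, set the current term aside too and stop.

The first piece starts at $f_s$, and every term set aside starts a new piece. Each piece assigns a set $I$ of days with $\tau\le|I|<3\tau$, and these sets partition the days. So the number $L$ of pieces exceeds $n/(3\tau)$, and together they set aside $L-1$ terms. The set $I$ is determined by the starting term and the terms set aside. Thus at most $s^{h+1}$ sets $I$ arise from pieces that set aside $h$ terms.

Let $G_h(I,v)$ be the sum, over all large starting terms, of the probability that the piece assigns the string $v$ to the set $I$ and sets aside $h$ terms. The sum of $G_h(I,v)$ over all $h,I,v$ is at most $s$. Put $\lambda=1-1/p$, and define $z\le1/2$ by $z^\lambda=s^{-1/p}/2$. For $\mathbf b$ in the interior of $\mathcal B$ and a string $j^n$ with restrictions $j_I$, let

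$$W=\sum_{h\ge0}z^{h-1}\sum_I\frac{G_h(I,j_I)}{\mathbf b(j_I)}.$$

An expansion is determined by the ordered list of its pieces, and its probability is the product of theirs. Over such a list, the factors $z^{h-1}$ multiply to $1/z$ and the factors $\mathbf b(j_I)$ multiply to $\mathbf b(j^n)$. Summing over all lists, whether or not they fit together, gives

$$\frac{q(j^n)}{\mathbf b(j^n)}\le z\sum_{L>n/(3\tau)}W^L.\tag{18}$$

*Step 3: making $W$ small.* Draw $\mathbf b$ from $\mu_\ell$, and then draw the $j_i$ independently from $\mathbf b$. Since $|I|/p\ge\ell$, (2) and Lemma 5 give $\int\mathbf b(v)^{1/p}d\mu_\ell\le P^*(v)^{1/p}/C_\ell$ for strings $v$ of length $|I|$. By Hölder's inequality,

$$E\Big(\frac{G_h(I,j_I)}{\mathbf b(j_I)}\Big)^\lambda=\sum_vG_h(I,v)^\lambda\int\mathbf b(v)^{1/p}d\mu_\ell\le\Big(\sum_vG_h(I,v)\Big)^\lambda\frac{C_{3\tau}^{1/p}}{C_\ell}.$$

By Hölder's inequality again, the sum over $I$ of the first factor on the right is at most $s^\lambda s^{(h+1)/p}=s^{1+h/p}$. Subadditivity of $x\mapsto x^\lambda$ now gives

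$$EW^\lambda\le\frac{sC_{3\tau}^{1/p}}{C_\ell}\sum_{h\ge0}z^{\lambda(h-1)}s^{h/p}=\frac{4s\,(sC_{3\tau})^{1/p}}{C_\ell}.$$

By Lemma 3(c),

$$\log\frac s{C_\ell}\le-\frac{m-1}2\log A+O(m),$$

$$\frac1p\log(sC_{3\tau})\le\frac{m-1}{2p}\log(6pA\sigma^2)+O(m)\le\frac{m-1}4\log A+O(m).$$

For large enough $A$, therefore, $EW^\lambda\le e^{-m}$, and some pair $(\mathbf b,j^n)$ has $W\le e^{-m}$. For that pair, (18) gives $q(j^n)\le e^{-mn/(3\tau)}\mathbf b(j^n)$. The horse race $j^n$ thus has regret at least $mn/(3\tau)$. □

It remains to prove Lemma 4. We first construct a measure that gives enough mass to every relative entropy ball.

**Lemma 6** *Let $0<\delta<1$ and $r=\sqrt{m(1-\delta)}\ge16$. There is a probability measure $\nu$ on the interior of $\mathcal B$ such that, for every $\theta\in\mathcal B$,*

$$\nu\{\mathbf b:D(\theta\|\mathbf b)\le(1+84/r)\,\varphi(\delta)\}\ge\delta^{m-1}e^{-26r}.$$

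**Proof of Lemma 6:** *Step 1: moments.* Reweight the variable $Y$ of Lemma 5 by $Y^\alpha/EY^\alpha$. Its mean becomes

$$M(\alpha)=\exp\int_\alpha^{\alpha+1}\log x\,dx .$$

Comparing the geometric mean on $[\alpha,\alpha+1]$ with the arithmetic and harmonic means gives $M(\alpha)\le\alpha+\frac12$ and $M'(\alpha)=M(\alpha)\log(1+1/\alpha)\ge1$. As $M(0)=1/e$, the function $M(\alpha)-\alpha$ is non-decreasing with values in $[1/e,1/2]$. Hence

$$\operatorname{Var}Y=M(\alpha)\,(M(\alpha+1)-M(\alpha))\le2M(\alpha).$$

Also $\operatorname{Var}Y\le\alpha+2$. For $\alpha\le1$ this follows from the last display, and for $\alpha\ge1$ from $M'(x)\le1+1/(2x)$.

For $\alpha>0$, differentiating the moment formula shows that $\log Y$ has mean $\log\alpha$, variance $1/\alpha$, and covariance $M'(\alpha)$ with $Y$. Therefore

$$\operatorname{Var}(Y-\alpha\log Y)=\operatorname{Var}Y+\alpha-2\alpha M'(\alpha)\le2 .\tag{19}$$

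The bound of 2 also holds at $\alpha=0$.

*Step 2: the choice of $\tau$.* Put $\epsilon=\varphi(\delta)$, $t=r^2/\delta^2$ and $\Delta=\lceil t/r\rceil\le2t/r$. Let $\nu$ be the average of $\mu_\tau$ over the positive multiples $\tau\le2t$ of $\Delta$. There are at most $2r$ of them. From $\delta^2/e\le e^{-\delta}-1+\delta\le\delta^2/2$ and $e^\delta\ge1+\delta$,

$$\frac m{et}\le e^\epsilon-1\le\frac m{2t},\qquad1-e^{-\epsilon}\le\delta^2.\tag{20}$$

Fix $\theta$, and let $\gamma(\tau)=\sum_j(M(\tau\theta_j)-\tau\theta_j)$. This is non-decreasing with values in $[m/e,m/2]$. Choose $\tau$ to be the least positive multiple of $\Delta$ with $\gamma(\tau)\le\tau(e^\epsilon-1)$. By (20),

$$2t/e\le\tau\le et/2+\Delta\le2t .$$

In particular $\Delta\le\tau/2$. Write $\gamma=\gamma(\tau)$. Minimality gives $\gamma>(\tau-\Delta)(e^\epsilon-1)$, so $1+\gamma/\tau\ge e^\epsilon(1-\Delta\delta^2/\tau)$ by (20). Since $\Delta\delta^2\le2r$,

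$$\tau\epsilon-4r\le\tau\log(1+\gamma/\tau)\le\tau\epsilon.\tag{21}$$

*Step 3: concentration.* Reweight the independent variables $Y_j$ with exponents $\alpha_j=\tau\theta_j$. Then $Z$ has mean $\bar Z=\tau+\gamma$. Put $\xi=Z/\bar Z-1$ and $U=\sum_j\alpha_j\log(\alpha_j/Y_j)$, omitting terms with $\alpha_j=0$. Both have mean zero, with $E\xi^2\le2/\bar Z$ and $EU^2=\tau$. Moreover,

$$\tau D(\theta\|\mathbf b)=\tau\log(1+\gamma/\tau)+(U+\tau\xi)-\tau\,(\xi-\log(1+\xi)).\tag{22}$$

These moment bounds give $E(U+\tau\xi)^2\le6\tau$. Writing $U+\tau\xi=(U+Z-\bar Z)-\gamma\xi$ and using (19) gives the alternative bound $6m$. Considering $\delta\ge1/2$ and $\delta<1/2$ separately shows that $\min\{\tau,m\}\le8r^2$.

By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $|U+\tau\xi|\le20r$ and $\tau\xi^2\le16$. On this event $|\xi|\le1/2$, since $\tau\ge r^2/2\ge64$, and so $0\le\xi-\log(1+\xi)\le\xi^2$. Then (21) and (22) give

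$$\tau\epsilon-25r\le\tau D(\theta\|\mathbf b)\le\tau\epsilon+21r .$$

Since $21r/\tau\le42\delta^2/r\le84\epsilon/r$, on this event $\mathbf b$ lies in the ball of the lemma. By (17) and Lemma 3(a), the $\nu$-measure of the ball is at least

$$\frac1{2r}\cdot\frac{e^{\tau\epsilon-25r}}{2C_\tau}\ge\frac{\delta^{m-1}e^{-25r}}{16r^2}\ge\delta^{m-1}e^{-26r}.\qquad\square$$

**Proof of Lemma 4:** *The asymptotic bound.* If $\delta>\delta_*$, use the uniform portfolio alone. Its radius is $\log m$, which suffices by (6). So suppose $\delta\le\delta_*$. Then $\psi(\delta)=\varphi(\delta)$ and $r=\sqrt{m(1-\delta)}\ge(\log m)^2$.

We use the $\epsilon$-net theorem [21, 22] in the following form. There is an absolute $K_1\ge1$ such that, for every probability measure on $\mathbb R^m$ and $0<\rho\le1$, a sample of size at most $K_1m\rho^{-1}\log(2/\rho)$ has positive probability of meeting every halfspace of measure at least $\rho$. In the coordinates $\log b_j$, each ball $\{\mathbf b:D(\theta\|\mathbf b)\le\epsilon\}$ is cut out by a halfspace.

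Define $\delta_1=\delta e^\eta$ by

$$(m-1)\eta=26r+\log(K_1m\log(2u)).$$

The right side is $o(r^2)$. Indeed, if $\delta\ge1/2$ then $\log\log(2u)=O(\log m)$, and otherwise $r^2\ge m/2$. Hence $\eta=o(1-\delta)$. It follows that $1-\delta_1\sim1-\delta$ and, by (5), that $\varphi(\delta_1)\sim\varphi(\delta)$.

Apply Lemma 6 to $\delta_1$. For a common radius $(1+o(1))\varphi(\delta)$, every ball has $\nu$-measure at least

$$\rho=\delta_1^{m-1}e^{-26r}=K_1m\log(2u)/u\ge1/u .$$

The net theorem supplies at most $u$ portfolios meeting all these balls.

*The bound $K\psi(\delta)$.* If $\delta>1/40$, then $\log\log(3u)=O(\log m)$, and the asymptotic bound applies once $m$ exceeds an absolute constant. For smaller $m$ the uniform portfolio suffices, by (4).

If $\delta\le1/40$, let $\tau=m/(1600\delta^2)\ge m$. Given $\theta$, put $\alpha_j=\tau\theta_j$, $l_j=\lfloor\sqrt{\alpha_j}\rfloor$ and $c_j=(l_j+1)^2$, and let $\mathbf b$ be proportional to $(c_1,\dots,c_m)$. Using $\log x\le x-1$ twice,

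$$\tau D(\theta\|\mathbf b)\le\sum_j\Big(\alpha_j\log\frac{\alpha_j}{c_j}-\alpha_j+c_j\Big)\le\sum_j\frac{(c_j-\alpha_j)^2}{c_j}\le4m .$$

So these portfolios form a set of radius at most $6400\delta^2\le K\psi(\delta)$.

To count them, note that the unit cubes $(l_1,\dots,l_m)+[0,1)^m$ are disjoint and lie in the non-negative orthant between the spheres of radii $\sqrt\tau\pm\sqrt m$. The unit ball has volume at most $(2\pi e/m)^{m/2}$. The number of cubes is therefore at most

$$2^{-m}\Big(\frac{2\pi e}m\Big)^{m/2}m\,(2\sqrt\tau)^{m-1}\,2\sqrt m=m\sqrt{2\pi e}\,\Big(\frac{2\pi e\tau}m\Big)^{\frac{m-1}2}\le\Big(\frac{1600\tau}m\Big)^{\frac{m-1}2}=u.\qquad\square$$

### 4.1 Universal data compression

The lower bounds use only horse races, where wealth is a coding distribution and regret is pointwise redundancy. For $k=1$, Theorem 2 thus also describes the least worst case redundancy, against memoryless sources on $m$ letters, of a code defined by a time-varying hidden Markov model with $w$ states. In its asymptotic regime, the best hidden state to first order is one that is drawn at the start and never changes. Negative transition weights bring no first order improvement.

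### 4.2 Discussion

Fix $m$ and let $k=1$. By Theorem 2, the number of registers needed for regret of order $\log n$ has order $(n/\log n)^{(m-1)/2}$. By Theorem 3, a subtraction-free program with such regret has length at least $n^{(m-1)/2-o(1)}$. A grid portfolio gives a program of length at most a constant times $n^{(m+1)/2}$.

With side information, Definition 1 lets the registers couple the $k$ states in any way. The upper bound in Theorem 2 uses separate banks. So the separate treatment of the states in [1] loses at most a constant factor in regret at a given $w$, and loses nothing to first order in the asymptotic regime.

## 5 Examples

Let $k=1$. For two stocks and two registers, (9) with $C_3=26/9$ gives a lower bound. The grid $\{(1/5,4/5),(4/5,1/5)\}$ has radius $\log(5/4)$ and gives an upper bound:

$$0.122\,n\le\frac n3\log\frac{13}9\le R(n,2,1,2)\le n\log\frac54+\log2\le0.224\,n+\log2 .$$

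For thirty stocks, ask only for regret at most $0.01\,n$. Since $\varphi(0.135)>0.01$, Theorem 1 requires

$$w>\frac{0.135^{-29}}{4\sqrt{30}}>7\cdot10^{23},$$

whatever the horizon.

Zero price relatives are not responsible for the exponent. Fix $m$ and $0<\eta\le1$, and suppose that each day one stock rises by the factor $1+\eta$ while the others stay flat. After rescaling, the price vectors are $(\mathbf 1+\eta\mathbf e_j)/(m+\eta)$. These sum to $\mathbf 1$, so the wealths of a linear recursion again form a distribution on index strings with the rank property of Lemma 2. Constant rebalanced portfolios correspond to memoryless laws with all probabilities at least $1/(m+\eta)$.

The proof of (9) applies with $C_\tau$ restricted to empirical distributions in this range. Once $\eta\tau$ is large, the number of these is at least a constant times $(\eta\tau)^{m-1}$. By (12), each contributes at least a constant times $\tau^{-(m-1)/2}$. The restricted sum therefore exceeds $ew$ for some $\tau$ of order $w^{2/(m-1)}/\eta^2$. Even on these markets, then,

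$$R\ge c_m\,\eta^2\,n\,w^{-2/(m-1)},$$

where $c_m>0$ depends only on $m$.

## 6 Computing the universal portfolio exactly

The saving in Theorem 2 comes from changing the portfolio. If the portfolio of [1] must be reproduced exactly, or if the exact minimax regret $\log C_n$ of [2] is required, the exponent $m-1$ is necessary.

**Theorem 4** *Let $k=1$ and $w_n=\binom{\lfloor n/2\rfloor+m-1}{m-1}$. If $\mu$ has a density on $\mathcal B$, the $\mu$-weighted universal portfolio for horizon $n$ has a linear recursion with $w$ registers if and only if $w\ge w_n$. Likewise, some linear recursion with $w$ registers has regret $\log C_n$ if and only if $w\ge w_n$.*

**Proof of Theorem 4:** We follow the rank method of [12]. Put $h=\lfloor n/2\rfloor$, cut the horse races after day $h$, and sum out the last day if $n$ is odd. The resulting matrix contains the Gram matrix, in $L^2(\mu)$, of the $w_n$ monomials of degree $h$. These are linearly independent because $\mu$ has a density. Hence $w\ge w_n$.

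Conversely, let $S_i(\mathbf b)=\prod_{i'\le i}\mathbf b^\top\mathbf x_{i'}$. For $i\le h$, store the coefficients of this homogeneous polynomial in $\mathbf b$. For $i>h$, store

$$Q_i(\mathbf l)=\int b_1^{l_1}\cdots b_m^{l_m}\,S_i(\mathbf b)\,d\mu(\mathbf b),\qquad l_1+\dots+l_m=n-i .$$

The updates through day $h+1$ have the form (7), and afterwards $Q_i(\mathbf l)=\sum_jx_{ij}Q_{i-1}(\mathbf l+\mathbf e_j)$. No day uses more than $w_n$ registers, and $Q_n(\mathbf 0)=\hat S_n$.

Finally, regret $\log C_n$ forces $q\ge P^*/C_n$ on horse races, with equality since both sides sum to one. The wealth of a linear recursion is determined by its values on horse races. By (2) and Lemma 5, it is then the wealth of the $\mu_n$-weighted portfolio, which has regret $\log C_n$ by (3). The first part of the theorem applies. □

## 7 Conclusion

Two gaps remain. For fixed $m$, Theorem 2 determines the regret only up to a constant factor. For subtraction-free programs with logarithmic regret, we have located the exponent of $n$ only between $(m-1)/2$ and $(m+1)/2$.

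For linear recursions, the storage exponents are now known. With a fixed number of stocks and no side information, exact optimality needs order $n^{m-1}$ registers, and logarithmic regret needs order $(n/\log n)^{(m-1)/2}$. With many stocks, under the conditions of Theorem 2, having only $w$ registers costs $\min\{\varphi(w^{-1/d}),\log m\}$ per day on top of the minimax regret, to first order, and a fixed grid of portfolios attains this.
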